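# Tight Error Bounds for Approximate Policy Iteration with Steady-State Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that Approximate Policy Iteration evaluates each policy by the Temporal Difference (TD) solution, weighted by the steady-state distribution of that policy. Munos (2003) bounded the asymptotic loss by a multiple of $\sqrt{\kappa C}\,H^3\varepsilon$. Here $H$ is the effective horizon, $\varepsilon$ is the best approximation error, $C$ bounds the transition densities from above, and $1/\kappa$ bounds the steady-state densities from below. Later work lowered the exponent to $5/2$. In these analyses, $\kappa$ serves only to pass from one norm to another. We ask whether it can also replace the discount factor as the source of *contraction*.

We show that it can, without any mixing assumption, and we determine the worst-case loss up to universal constants: it is $\sqrt{\kappa C}\,H\min\{H,\kappa C\}\,\varepsilon$. For fixed $\kappa$ and $C$, the loss of the unmodified algorithm is therefore *linear* in the horizon, and its rate of convergence does not depend on the discount factor.

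## 1. Introduction

Let $X$ be the state space, of finite size $N$, of a *Markov Decision Process* (MDP) with finitely many actions and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. A *policy* $\pi$ selects one action in each state. It has a transition matrix $P^\pi$, a vector $r^\pi$ of expected rewards, a *back-up operator* $T^\pi V=r^\pi+\gamma P^\pi V$, and a *value function* $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. We fix an optimal policy $\pi^*$, with value function $V^*$.

Distributions are row vectors, and inequalities between vectors are componentwise. A distribution $\rho$ defines $\langle f,g\rangle_\rho=\sum_i\rho(i)f(i)g(i)$ and the associated norm $\|\cdot\|_\rho$. A *steady-state distribution* of $\pi$ is a distribution $\bar\rho_\pi$ with $\bar\rho_\pi P^\pi=\bar\rho_\pi$.

**Approximate Policy Iteration** (Bertsekas & Tsitsiklis, 1996) alternates two operations:

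- *Evaluation*: compute an approximation $V_k$ of $V^{\pi_k}$.
- *Improvement*: choose $\pi_{k+1}$ such that $T^{\pi_{k+1}}V_k\ge T^\pi V_k$ for all $\pi$.

We study the on-policy case, where $V_k$ is a linear combination of features fitted with the weights $\bar\rho_{\pi_k}$. Assume that $P^\pi(i,\cdot)\le C\bar\mu$ and $\bar\rho_\pi\ge\bar\mu/\kappa$ for some distribution $\bar\mu$, and that each $V^\pi$ is within $\varepsilon$ of the feature space in $\bar\rho_\pi$-norm. For the TD solution, Munos (2003, Theorem 3) proved that

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le 2\gamma\sqrt{\kappa C}\,H^3\,\varepsilon. \tag{1}$$

A factor $H$ comes from the value error of TD, and a factor $H^2$ from the propagation of errors across iterations. The first can be reduced to $\sqrt H$. This gives the exponent $5/2$ in the analysis of least-squares policy iteration by Lazaric et al. (2012), the best we know for this algorithm under this approximation hypothesis. The second factor is tight in general (Bertsekas & Tsitsiklis, 1996, Example 6.4; Russo, 2020). It is usually reduced by changing the algorithm, for instance by using non-stationary policies (Scherrer & Lesner, 2012).

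However, a lower bound on the steady state also says that a policy eventually visits the states where it has been improved. *Does this make the iteration contract, independently of the discount factor?* The difficulty is that "eventually" may be much later than $H$. The hypotheses allow chains that are nearly decomposable, or even reducible.

Our main result is that the answer is yes, and that the worst-case loss under the hypotheses of (1) is

$$\Theta\Big(\sqrt{\kappa C}\;H\,\min\{H,\ \kappa C\}\;\varepsilon\Big), \tag{2}$$

with universal constants, for $\gamma\ge1/2$, $\kappa\ge3$ and $C\ge8$. The upper bound holds for all values of the parameters. Section 2 states the contraction result, which is proved in Appendix A. Section 3 applies it to linear approximation, gives the matching lower bound, and treats sampled transitions. Those proofs are in Appendix B.

Three lines of earlier work are close to ours. Van Roy (2006) obtained a loss linear in the horizon with steady-state weights, for state aggregation and at a fixed point of the algorithm; we allow arbitrary features, and the policies may oscillate forever. Murthy et al. (2023) treated average reward with max-norm errors, with an amplification factor of order $1/\min_{\pi,i}\bar\rho_\pi(i)$, which is at least $N$. Finally, a bounded ratio between discounted occupancies is known to give a contraction of the *mean* loss (Kakade & Langford, 2002; Scherrer, 2016; Xiao, 2022). Remark 2 shows what that argument yields here. It loses a factor $C$, and the max-norm bound (2) needs a different one.

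## 2. Discount-Free Contraction

Let $\bar\mu$ be a distribution with positive components. We use the two assumptions on the dynamics that underlie (1).

**Hypothesis 1 (Uniform stochasticity)** *For all $\pi$, $i$ and $j$, we have $P^\pi(i,j)\le C\bar\mu(j)$.*

**Hypothesis 2 (Steady-state lower bound)** *Each policy $\pi$ has a steady-state distribution $\bar\rho_\pi\ge\bar\mu/\kappa$.*

Put $D=\kappa C\ge 1$ and $\rho_k=\bar\rho_{\pi_k}$. The two hypotheses imply

$$P^\pi(i,j)\le D\,\rho_k(j)\qquad\text{for all }\pi,i,j,k. \tag{3}$$

The following theorem applies to any method of evaluation.

**Theorem 1** *Assume Hypotheses 1 and 2, and suppose that the Bellman residuals satisfy $\|V_k-T^{\pi_k}V_k\|_{\rho_k}\le\varepsilon_b$ for all $k$. Then, for all $k\ge0$ and $n\ge1$,*

$$\|V^*-V^{\pi_{k+n}}\|_\infty\le\frac{24D}{n}\,\|V^*-V^{\pi_k}\|_\infty+10\,n\,\gamma\sqrt D\,H\,\varepsilon_b. \tag{4}$$

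*Moreover,*

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\gamma\sqrt D\,H\,\min\{2H,\ 1000D\}\,\varepsilon_b. \tag{5}$$

The proof uses the hypotheses only through (3). In particular, Hypothesis 2 is needed only for the policies that the algorithm generates.

When $\varepsilon_b=0$, inequality (4) says that exact Policy Iteration halves its max-norm loss every $\lceil48\kappa C\rceil$ iterations, whatever the discount factor, the number of states, or the mixing times.

The branch $2H$ in (5) follows from the error propagation of Munos (2003). The new statements are (4) and the branch $1000D$.

## 3. Approximate Policy Evaluation

### 3.1. Linear approximation

Let $\Phi$ be an $N\times K$ matrix of linearly independent features, with rows $\phi(i)^T$ and column space $[\Phi]$. As in Munos (2003), we consider three choices of $V_k\in[\Phi]$:

- The **projection**, which minimizes $\|V-V^{\pi_k}\|_{\rho_k}$.
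- The **quadratic residual (QR) solution**, which minimizes $\|V-T^{\pi_k}V\|_{\rho_k}$.
- The **TD solution**, for which $V-T^{\pi_k}V$ is $\rho_k$-orthogonal to $[\Phi]$. With steady-state weights, it exists and is unique (Tsitsiklis & Van Roy, 1997).

**Hypothesis 3 (Approximation)** *Each policy $\pi$ satisfies $\min_{V\in[\Phi]}\|V-V^\pi\|_{\bar\rho_\pi}\le\varepsilon$.*

### 3.2. The Temporal Difference solution

The usual analysis bounds the value error of TD, at a cost that grows with $H$. Its Bellman residual incurs no such cost.

**Lemma 1** *Under Hypothesis 3, each of the three solutions satisfies $\|V_k-T^{\pi_k}V_k\|_{\rho_k}\le(1+\gamma)\varepsilon$.*

For the QR solution, this is inequality (6) of Munos (2003). For TD, it rests on the standard cocoercivity of the identity minus a contraction. Related energy identities for TD appear in Ollivier (2018) and Liu and Olshevsky (2021). Substituting $\varepsilon_b=(1+\gamma)\varepsilon$ in Theorem 1 gives the upper half of (2).

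**Theorem 2** *Assume Hypotheses 1, 2 and 3. With the TD solution, the QR solution or the projection,*

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\gamma(1+\gamma)\sqrt{\kappa C}\;H\,\min\{2H,\ 1000\,\kappa C\}\;\varepsilon.$$

This is always at most $1-\gamma^2$ times the bound (1).

**Remark 1** Lagoudakis and Parr (2001) suggested that TD gives good policies because it preserves the shape of the value function. Munos (2003, Section 3.3.1) measured this by the differences $\gamma(P^\pi-P^{\pi'})e_k$, where $e_k=V_k-V^{\pi_k}$, and argued that they generally grow with $e_k$. Under Hypotheses 1–3, their mean is bounded independently of $H$.

To see this, let $\pi^+$ maximize $P^\pi e_k$ in every state, and put $u=\gamma(P^{\pi^+}-P^{\pi_k})e_k\ge0$ and $b_k=(I-\gamma P^{\pi_k})e_k$. By (3), $\bar\rho_{\pi^+}\le D\rho_k$. Also $(1-\gamma)\|e_k\|_{\rho_k}\le\|b_k\|_{\rho_k}\le2\varepsilon$. The invariance of $\bar\rho_{\pi^+}$ then gives

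$$\bar\mu u\le\kappa\,\bar\rho_{\pi^+}u=\kappa\,\bar\rho_{\pi^+}\big(b_k-(1-\gamma)e_k\big)\le4\kappa\sqrt D\,\varepsilon .$$

The same argument applies to $-e_k$.

### 3.3. A matching lower bound

**Theorem 3** *Let $\gamma\in[1/2,1)$, $\kappa\ge3$, $C\ge8$ and $\varepsilon>0$. There is an MDP with seven states, two actions and five features that satisfies Hypotheses 1, 2 and 3 and has the following property. From a suitable initial policy, with any of the three solutions, for every $k$,*

$$\|V^*-V^{\pi_k}\|_\infty\ge\frac1{1000}\sqrt{\kappa C}\;H\,\min\{H,\ \kappa C\}\;\varepsilon.$$

The features are a state aggregation, and every policy is irreducible and aperiodic. The errors are those produced by the three methods themselves. Oscillations caused by on-policy weights are well known (Koller & Parr, 2000; Young & Sutton, 2020), and Theorems 2 and 3 determine how costly they can be. They also show that, with steady-state weights, TD has the same worst case as QR up to constants.

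### 3.4. Sampled transitions

Suppose now that each evaluation uses $M$ fresh independent transitions $(i_t,r_t,j_t)$ of $\pi_k$, with $i_t\sim\rho_k$. Least-Squares TD (Bradtke & Barto, 1996) returns $V_k=\Phi\alpha$, where

$$\sum_{t=1}^M\phi(i_t)\big(r_t+\gamma\phi(j_t)^T\alpha-\phi(i_t)^T\alpha\big)=0 .$$

If this system is singular, $V_k$ is arbitrary. Let $R$ bound the absolute value of the rewards, and let $B$ satisfy $\|f\|_\infty^2\le B\|f\|_{\bar\mu}^2$ for all $f\in[\Phi]$.

**Theorem 4** *Assume Hypotheses 1, 2 and 3. For an integer $s\ge1$ and $\delta\in(0,1)$, put $m=s\lceil48D\rceil$ and $\ell=\ln(4m/\delta)$. If $M\ge64(\kappa BH)^2\ell$, then with probability at least $1-\delta$,*

$$\|V^*-V^{\pi_m}\|_\infty\le2^{1-s}RH+1000\,D^{3/2}\Big(2H\varepsilon+12RH^2\sqrt{\kappa B\ell/M}\Big).$$

The approximation and estimation terms scale as $H$ and $H^2$. In Lazaric et al. (2012) they scale as $H^{5/2}$ and $H^4$, and the number of iterations is proportional to $H$. Their setting differs from ours: it allows a single mixing trajectory per iteration and a weaker concentrability assumption, and it measures the loss in a quadratic norm.

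## 4. Conclusion

Under uniform stochasticity, a lower bound on the steady-state distributions makes Approximate Policy Iteration forget its past errors within $O(\kappa C)$ iterations. In addition, the residual of the on-policy TD solution is at most twice the best approximation error. Together, these facts replace the cubic bound (1) by the exact order (2), which is quadratic in the horizon up to $H\approx\kappa C$ and linear beyond.

We have not optimized the constants. The lower bound leaves out $\kappa<3$ and $C<8$, and we do not claim that the estimation term in Theorem 4 is optimal.

## A. Proof of Theorem 1

Write $P_k,T_k$ for $P^{\pi_k},T^{\pi_k}$, and $P_*,T_*$ for $P^{\pi^*},T^{\pi^*}$. Define the **loss** $l_k=V^*-V^{\pi_k}\ge0$, the **residual** $b_k=V_k-T_kV_k$, and the **greedy gap** $g_k=T_{k+1}V_k-T_kV_k\ge0$. Products and quotients of vectors are componentwise, and scalars are identified with constant vectors. Put

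$$\eta=\sqrt D\,\varepsilon_b,\qquad\zeta=\gamma H\eta .$$

By Jensen's inequality and (3), for every policy $\pi$,

$$P^\pi|b_k|\le(P^\pi b_k^2)^{1/2}\le\eta. \tag{6}$$

We first replace the losses by a monotone sequence. Define

$$h_k=V^*-T_kV_k-(2k+1)\zeta,\qquad d_k=h_k-h_{k+1},\qquad c_k=(I-\gamma P_{k+1})d_k .$$

**Lemma 2** *For all $k\ge0$:*

1. $l_k-(2k+2)\zeta\le h_k\le l_k$.
2. $0\le c_k\le d_k$.
3. $h_k-c_k\le\gamma P_*h_k$.

Proof: Let $U_k=T_kV_k=V_k-b_k$. Since $V_k-V^{\pi_k}=(I-\gamma P_k)^{-1}b_k$, we have

$$U_k-V^{\pi_k}=\gamma(I-\gamma P_k)^{-1}P_kb_k.$$

By (6), this vector has max-norm at most $\zeta$, which gives the first claim.

Next, $U_{k+1}-U_k=g_k+\gamma P_{k+1}(V_{k+1}-V_k)$ and $d_k=U_{k+1}-U_k+2\zeta$. Therefore

$$c_k=g_k+\gamma P_{k+1}(b_{k+1}-b_k)+2\gamma\eta\ \ge\ g_k\ \ge\ 0 .$$

It follows that $d_k=\sum_{t\ge0}(\gamma P_{k+1})^tc_k\ge c_k$.

Finally, $T_*V_k\le T_{k+1}V_k=U_k+g_k$, so

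$$V^*-U_k\le\gamma P_*(V^*-V_k)+g_k\le\gamma P_*(V^*-U_k)+\gamma\eta+g_k .$$

Hence $(I-\gamma P_*)h_k\le g_k-2k\gamma\eta\le c_k$. □

Define $q_k=c_k/d_k$, with $0/0=0$. Its components lie in $[0,1]$. They give the share of the improvement $d_k$ that is earned on the first step. The third claim of Lemma 2 now reads

$$(1-q_k)h_k+q_kh_{k+1}\le\gamma P_*h_k. \tag{7}$$

The invariance of the steady state forces this share to be small on average, however slowly the chain mixes.

**Lemma 3** *For all $k\ge0$, $\;P_*q_k\le D(1-\gamma)$.*

Proof: Let $f=d_k+\tau$ with $\tau>0$. Draw $i\sim\rho_{k+1}$ and $j\sim P_{k+1}(i,\cdot)$. The two states have the same law, so

$$\rho_{k+1}\frac{P_{k+1}f}{f}=\mathbb E\,\frac{f(j)}{f(i)}\ge1+\mathbb E\big[\ln f(j)-\ln f(i)\big]=1 .$$

(This is the classical fact that the rate function of Donsker and Varadhan (1975) vanishes at an invariant distribution.) Since $c_k\le f-\gamma P_{k+1}f$, we obtain $\rho_{k+1}(c_k/f)\le1-\gamma$. Letting $\tau\to0$ gives $\rho_{k+1}q_k\le1-\gamma$, and (3) completes the proof. □

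Inequality (7) says that each step of an optimal trajectory discounts $h_k$, at the price of a shift $q_k$ in the iteration index. By Lemma 3, these shifts should total about $D$ over $H$ steps. But the shift depends on $k$, and it appears on the left of (7), so the inequality cannot simply be iterated. We therefore carry a distribution over indices along the trajectory, and smooth it at each step.

**Lemma 4** *Let $L=\|l_0\|_\infty$, $\beta\in(0,1]$ and $\sigma=2^{-\beta}$. Then*

$$\sum_{k\ge0}(1-\sigma)\sigma^k\,h_k\le12\,\beta DL .$$

Proof: Set $h_k=L$ and $q_k=0$ for $k<0$. By Lemma 2, $h_k$ is nonincreasing in $k\in\mathbb Z$, and $\|h_k\|_\infty$ grows at most linearly as $k\to\infty$. For all $k\in\mathbb Z$,

$$(1-q_k)h_k+q_kh_{k+1}\le\gamma P_*h_k+(1-\gamma)L\,\mathbf 1_{k<0}. \tag{8}$$

*The weights.* Fix a state $i_0$, and let $i_0,i_1,\dots$ be a trajectory of $\pi^*$. For $k\in\mathbb Z$, define $Z^0_k=1$ and

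$$Z^{t+1}_k=Z^t_k+3\sum_{j\in\mathbb Z}2^{-|k-j|}\,q_j(i_t)\,Z^t_j .$$

The sequence $Z^t$ depends only on $i_0,\dots,i_{t-1}$. Since $\sum_j2^{-|j|}=3$, we have $1\le Z_k^t\le10^t$. We also have

$$Z^t_{k\pm1}\le2Z^t_k,\qquad Z^{t+1}_k\ge\big(1+3q_k(i_t)\big)Z^t_k. \tag{9}$$

The first inequality holds for constant sequences and for each sequence $k\mapsto2^{-|k-j|}$, hence for their nonnegative combinations. The second comes from the term $j=k$.

Put

$$Y^t_k=2^{k+1}Z^t_k,\qquad S^t_k=\min\{1,(Y^t_k)^{-\beta}\},\qquad w^t_k=S^t_{k-1}-S^t_k .$$

By (9), $Y^t_{k-1}\le Y^t_k\le4Y^t_{k-1}$. Thus $S^t_k$ is nonincreasing in $k$. It equals $1$ for all sufficiently negative $k$, and it is at most $\sigma^{k+1}$. So $w^t$ is a distribution on $\mathbb Z$ that gives mass $S^t_k$ to the indices above $k$. At time $0$, we have $w^0_k=(1-\sigma)\sigma^k$ for $k\ge0$.

Let $F_t=\sum_kw^t_kh_k(i_t)$. The geometric tail bound makes $F_t$ bounded, uniformly in $t$ and in the trajectory. We must bound $F_0$.

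*One step of the trajectory.* Abbreviate $q=q_k(i_t)$. By concavity, $1-q+q4^\beta\le(1+3q)^\beta$. Together with (9), this gives

$$(1-q)(Y^{t+1}_k)^{-\beta}+q(Y^{t+1}_{k-1})^{-\beta}\le(1+3q)^\beta(Y^{t+1}_k)^{-\beta}\le(Y^t_k)^{-\beta}.$$

Consequently,

$$(1-q)S^{t+1}_k+qS^{t+1}_{k-1}\le S^t_k. \tag{10}$$

Start from $w^{t+1}$ and, for every $k$, move a fraction $q_k(i_t)$ of the mass at $k$ to $k+1$. The left side of (10) is the mass that the resulting distribution gives to the indices above $k$. That distribution is therefore stochastically smaller than $w^t$. As $h_k$ is nonincreasing in $k$,

$$F_t\le\sum_kw^{t+1}_k\big[(1-q_k)h_k+q_kh_{k+1}\big](i_t).$$

Now apply (8). Since $w^{t+1}$ depends only on $i_0,\dots,i_t$,

$$F_t\le\gamma\,\mathbb E[F_{t+1}\mid i_0,\dots,i_t]+(1-\gamma)L\,(1-S^{t+1}_{-1}).$$

Taking expectations and iterating, we obtain

$$F_0\le(1-\gamma)L\sum_{t\ge0}\gamma^t\,\mathbb E\big[1-S^{t+1}_{-1}\big]. \tag{11}$$

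*The mass at negative indices.* For $t\ge1$, Lemma 3 gives $\mathbb E[q_j(i_t)\mid i_0,\dots,i_{t-1}]\le D(1-\gamma)$. Hence

$$\sup_k\mathbb EZ^{t+1}_k\le\big(1+9D(1-\gamma)\big)\sup_k\mathbb EZ^t_k ,$$

while $Z^1_k\le10$. Moreover, $1-S^{t+1}_{-1}=1-(Z^{t+1}_{-1})^{-\beta}\le\beta\ln Z^{t+1}_{-1}$. By Jensen's inequality,

$$\mathbb E\big[1-S^{t+1}_{-1}\big]\le\beta\big(\ln10+9D(1-\gamma)t\big).$$

Substituting in (11) yields $F_0\le\beta L(\ln10+9\gamma D)\le12\beta DL$. □

**Proof of Theorem 1:** Any iteration may be taken as the initial one, so it suffices to prove (4) for $k=0$. Apply Lemma 4 with $\beta=1/n$. Then $\sigma^n=1/2$ and $1-\sigma\ge1/(2n)$.

The indices $k<n$ have total weight $1/2$, and for them $h_k\ge h_n\ge l_n-(2n+2)\zeta$. For $k\ge n$, we use $h_k\ge-(2k+2)\zeta$ and

$$\sum_{k\ge n}(1-\sigma)\sigma^k(2k+2)=n+\frac1{1-\sigma}\le3n .$$

Thus $\frac12l_n-(4n+1)\zeta\le12DL/n$, which implies (4).

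With $n=\lceil48D\rceil\le49D$, inequality (4) gives

$$\|l_{k+n}\|_\infty\le\tfrac12\|l_k\|_\infty+490D\zeta, \tag{12}$$

so $\limsup_k\|l_k\|_\infty\le1000D\zeta$.

For the other branch of (5), Lemma 4 of Munos (2003) states that

$$l_{k+1}\le\gamma P_*l_k+\gamma\big[P_{k+1}(I-\gamma P_{k+1})^{-1}-P_*(I-\gamma P_k)^{-1}\big]b_k .$$

Expanding the inverses and using (6) gives $\|l_{k+1}\|_\infty\le\gamma\|l_k\|_\infty+2\zeta$. Hence $\limsup_k\|l_k\|_\infty\le2H\zeta$. □

**Remark 2** The occupancy-ratio argument cited in the introduction gives a weaker conclusion, but it does not need uniform stochasticity. Assume only that $\bar\mu(P^\pi)^t\le C\bar\mu$ and $\bar\mu/\kappa\le\bar\rho_\pi\le C\bar\mu$ for all $\pi$ and $t$. Then $\nu_\pi=(1-\gamma)\bar\mu(I-\gamma P^\pi)^{-1}$ satisfies $\bar\mu/D\le\bar\rho_\pi/C\le\nu_\pi\le C\bar\mu$.

Apply the identity $\bar\mu(V^\pi-V_k)=H\nu_\pi(T^\pi V_k-V_k)$ to $\pi^*$, $\pi_k$ and $\pi_{k+1}$. This gives

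$$\bar\mu l_k\le H(C\,\bar\mu g_k+2\eta),\qquad\bar\mu(l_k-l_{k+1})\ge H(\bar\mu g_k/D-2\eta).$$

Hence $\bar\mu l_{k+1}\le(1-\frac1{CD})\bar\mu l_k+4H\eta$, and $\limsup_k\bar\mu l_k\le4CD^{3/2}H\varepsilon_b$. By Lemma 1, the mean loss with the TD solution is thus linear in $H$ in this wider setting too.

## B. Proofs of Section 3

We fix an iteration and drop its index, so that $P=P_k$ and norms are taken with respect to $\rho=\rho_k$. By invariance and Jensen's inequality, $\|Pf\|\le\|f\|$. Thus

$$\langle f,(I-\gamma P)f\rangle\ge(1-\gamma)\|f\|^2. \tag{13}$$

If $i\sim\rho$ and $j\sim P(i,\cdot)$, then Jensen's inequality and an expansion of the square give

$$\|(I-\gamma P)f\|^2\le\mathbb E\big(f(i)-\gamma f(j)\big)^2=2\langle f,(I-\gamma P)f\rangle-(1-\gamma^2)\|f\|^2. \tag{14}$$

### Proof of Lemma 1

Let $e=V_k-V^{\pi_k}$ and $b=(I-\gamma P)e$, so that $\|b\|\le(1+\gamma)\|e\|$. This proves the claim for the projection $W$. The QR solution has a residual no larger than that of $W$.

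For the TD solution, $b$ is orthogonal to $V_k-W$. Therefore $\langle e,b\rangle=\langle W-V^{\pi_k},b\rangle\le\varepsilon\|b\|$. By (14),

$$2\varepsilon\|b\|\ge\|b\|^2+(1-\gamma^2)\|e\|^2\ge\Big(1+\frac{1-\gamma}{1+\gamma}\Big)\|b\|^2=\frac{2\|b\|^2}{1+\gamma}.\qquad\square$$

### Proof of Theorem 3

Put $p=12/D\le1/2$ and $\theta=170/\min\{H,D\}$. The states are $0$ and $x_a,y_a,z_a$ for $a\in\{1,2\}$. The action matters only in $x_1$ and $x_2$.

- From $0$, the chain goes to each of $y_1,y_2,z_1,z_2$ with probability $p/4$, and otherwise remains in $0$. The reward is $0$.
- From $y_a$ and $z_a$, it goes to $x_a$. The reward is $0$ in $y_a$ and $\theta$ in $z_a$.
- From $x_a$, it goes to $0$ with probability $p$. Otherwise, the action *stay* leads to $y_a$ and the action *move* leads to $y_{3-a}$. The reward is $0$ for *stay* and $1$ for *move*.

The features are the indicators of the cells $\{0\}$, $\{x_1\}$, $\{x_2\}$, $\{y_1,z_1\}$ and $\{y_2,z_2\}$.

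*The hypotheses.* Let $\bar\mu(0)=1-6/C$, and let $\bar\mu=1/C$ elsewhere. All components are at least $1/C$, so Hypothesis 1 holds.

The transitions between the four sets $\{0\}$, $\{x_1,x_2\}$, $\{y_1,y_2\}$ and $\{z_1,z_2\}$ form a Markov chain that does not depend on the policy. Its steady-state masses are $1/3$, $1/3$, $1/3-p/6$ and $p/6$. For every policy, it follows that

$$\bar\rho_\pi(0)=\tfrac13,\qquad\bar\rho_\pi(z_a)=\tfrac p{12}=\tfrac1D,\qquad\bar\rho_\pi(x_a)\ge\bar\rho_\pi(y_a)\ge\tfrac1D .$$

Since $\kappa\ge3$, Hypothesis 2 holds.

For every policy, $V^\pi(z_a)=V^\pi(y_a)+\theta$. Lowering $V^\pi$ by $\theta$ in $z_1$ and $z_2$ therefore gives an element of $[\Phi]$. So Hypothesis 3 holds with

$$\varepsilon=\theta\sqrt{2/D}\le\frac{250}{\sqrt D\,\min\{H,D\}}. \tag{15}$$

Any other value of $\varepsilon$ is obtained by scaling all rewards.

*The evaluation.* Let $\pi^{(a)}$ be the policy that heads for $y_a$ from both $x_1$ and $x_2$. Under $\pi^{(2)}$,

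$$\rho(y_1)=\rho(z_1)=\rho(z_2)=\tfrac p{12},\qquad\rho(y_2)+\rho(z_2)=\rho(x_2)=\tfrac13-\tfrac p6\ge\tfrac14 .$$

The $\rho$-averaged rewards on the cells $\{y_a,z_a\}$ are thus $\bar r_1=\theta/2$ and $\bar r_2\le\theta/6$. We claim that each of the three solutions $V$ satisfies

$$V(x_1)-V(x_2)=1,\qquad V(y_a)=\bar r_a+\gamma V(x_a). \tag{16}$$

The states $x_1$ and $x_2$ have the same transition law under $\pi^{(2)}$, and their rewards differ by $1$. The TD residual has mean zero on every cell, which gives (16). The projection is the cell average of $V^{\pi^{(2)}}$, which also gives (16). Finally, for every $V\in[\Phi]$, the residual in $y_a$ exceeds the residual in $z_a$ by $\theta$. Its norm is therefore smallest exactly when all cell means vanish, so the QR solution equals the TD solution.

*The improvement.* By (16), $V(y_1)-V(y_2)\ge\gamma+\theta/3$. Using $\gamma(1-p)\ge1/4$, we obtain

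$$\gamma(1-p)\big(V(y_1)-V(y_2)\big)\ge1-2(1-\gamma)-p+\frac\theta{12}>1 ,$$

because $2(1-\gamma)+p\le14/\min\{H,D\}$. The rewards of the two actions differ by only $1$, so the greedy policy is $\pi^{(1)}$. By symmetry, the algorithm started from $\pi^{(2)}$ alternates between these two policies forever.

*The loss.* The visits to the four sets above have the same law under all policies. Always choosing *move* is therefore optimal, and the loss of $\pi^{(2)}$ is its expected discounted number of visits to $x_2$. The $\rho$-mean of this loss is $H\rho(x_2)\ge H/4$. By symmetry, $\|V^*-V^{\pi_k}\|_\infty\ge H/4$ for all $k$, and (15) completes the proof. □

### Proof of Theorem 4

We use the following inequality (Smale & Zhou, 2007, Lemma 2). Take $M$ independent copies of a random vector in a Hilbert space, with norm at most $G$ and second moment at most $v$. With probability at least $1-2e^{-\ell}$, their average is within $2G\ell/M+\sqrt{2v\ell/M}$ of its mean.

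Fix an iteration and condition on the past. The algorithm does not depend on the basis of $[\Phi]$, so we take a $\rho$-orthonormal one. Hypothesis 2 gives $\|f\|_\infty^2\le\kappa B\|f\|^2$ on $[\Phi]$, that is, $|\phi(i)|^2\le\kappa B$ for all $i$. Let $V$ be the exact TD solution, and put

$$\hat A=\frac1M\sum_t\phi(i_t)\big(\phi(i_t)-\gamma\phi(j_t)\big)^T,\qquad\xi=\frac1M\sum_t\phi(i_t)\big(r_t+\gamma V(j_t)-V(i_t)\big).$$

Write $A=\mathbb E\hat A$. We have $\mathbb E\xi=0$, and the sampled solution is $V+\Phi\omega$ with $\hat A\omega=\xi$.

The TD equation gives $\langle V,(I-\gamma P)V\rangle=\langle V,r^{\pi_k}\rangle\le R\|V\|$. By (13), $\|V\|\le RH$. By (14),

$$\mathbb E\big(V(i)-\gamma V(j)\big)^2\le2R\|V\|-(1-\gamma^2)\|V\|^2\le R^2H .$$

For the terms of $\xi$, we may therefore take $G=3\kappa BRH$ and $v=4\kappa BR^2H$. For those of $\hat A$, in Frobenius norm, we take $G=2\kappa B$ and $v=G^2$. Since $\kappa BH\sqrt{\ell/M}\le1/8$, with probability at least $1-\delta/m$,

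$$\|\hat A-A\|_F\le\frac{1-\gamma}2,\qquad|\xi|\le4R\sqrt{\kappa BH\ell/M}.$$

On this event, (13) gives $u^T\hat Au\ge\frac12u^TAu$ for all $u$, so $\hat A$ is invertible. It also gives

$$\omega^TA\omega\le2|\omega||\xi|\le2\sqrt{H\,\omega^TA\omega}\;|\xi|.$$

By (14), $\|(I-\gamma P)\Phi\omega\|^2\le2\omega^TA\omega\le8H|\xi|^2$. Combining this with Lemma 1, the residual of the sampled solution is at most

$$\varepsilon_b=2\varepsilon+12RH\sqrt{\kappa B\ell/M}.$$

With probability at least $1-\delta$, this holds for all $m$ evaluations. Extend the run from $\pi_m$ by exact evaluations, so that Theorem 1 applies to the whole sequence. Applying (12) $s$ times, with $\|l_0\|_\infty\le2RH$, gives the result. □
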